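\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}

\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\widetilde{\mathbb E}}
\newcommand{\R}{\mathbb R}
\newcommand{\bA}{\mathbf A}
\newcommand{\bI}{\mathbf I}
\newcommand{\bJ}{\mathbf J}
\newcommand{\bT}{\mathbf T}
\newcommand{\bW}{\mathbf W}
\newcommand{\bX}{\mathbf X}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the SoS Certifiability\\ of Subgaussian Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

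\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Diakonikolas, Hopkins, Pensia, and Tiegel that subgaussian distributions are SoS-certifiably subgaussian. If a centered random vector $X$ in $\R^d$ satisfies $\E e^{\ip{w,X}}\le e^{\|w\|_2^2/2}$ for all $w$, we show that $(4m)^{m/2}\|v\|_2^m-\E\ip{X,v}^m$ is a sum of squares for every even $m$. The original proof relies on Talagrand's majorizing measures theorem. We replace it with a one-page argument about the Hessian of an expected log-sum-exp, based on Gaussian integration by parts and the log-concavity of marginals. The same argument shows that $X$ is dominated in convex order by twice a standard Gaussian vector.
\end{abstract}

\section{Introduction}

\paragraph{Motivation: Moment Bounds That Algorithms Can Use}
The accuracy with which one can estimate a mean from corrupted data, or cluster a mixture, is governed by the moments of the one-dimensional projections of the data. The standard assumption is that these moments grow no faster than those of a Gaussian.

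\begin{definition}[Subgaussian Distributions]\label{def:sg}
Let $s>0$. A distribution $P$ on $\R^d$ with mean $\mu$ is \emph{$s$-subgaussian} if
\[
\big(\E_{X\sim P}|\ip{X-\mu,v}|^q\big)^{1/q}\le C_0\,s\sqrt q\,\|v\|_2
\qquad\text{for all }v\in\R^d\text{ and }q\ge1 .
\]
Here $C_0$ is the normalizing constant of \cite{DHPT}. Its value plays no role below.
\end{definition}

The efficient algorithms of Hopkins and Li \cite{HL} and of Kothari, Steinhardt, and Steurer \cite{KSS} need these inequalities to have sum-of-squares (SoS) proofs. We follow the conventions of \cite{DHPT}.

\begin{definition}[Certifiability]\label{def:cert}
For even $m\ge 2$, a distribution $P$ with mean $\mu$ is \emph{$(B,m)$-certifiably bounded} if $B^m\|v\|_2^m-\E_{X\sim P}\ip{X-\mu,v}^m$ is a sum of squares of polynomials in $v$. It is \emph{$s$-certifiably subgaussian} if it is $(C_0s\sqrt m,2m)$-certifiably bounded for every even $m$.
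\end{definition}

\paragraph{This Work: A Direct Route to Certifiability}
Answering a question of Kothari and Steinhardt \cite{KS}, Diakonikolas, Hopkins, Pensia, and Tiegel \cite{DHPT} proved that such certificates exist for every subgaussian distribution. Their proof is a reduction to Talagrand's majorizing measures theorem \cite{Tal}. The consequence of that theorem which they use has since received simpler proofs. These pass through an auxiliary quantity, such as metric entropy or estimation error, which must be controlled at every scale (see Section~\ref{sec:related}).

\begin{question}\label{q:main}
\emph{Can certifiability be proved directly, by calculus and linear algebra?}
\end{question}

\subsection{Main Result: A Short Proof with Explicit Constants}

We answer Question~\ref{q:main} with a new proof of the main theorem of \cite{DHPT}, at full strength.

\begin{theorem}[Certifiability of Subgaussian Distributions; {\cite[Theorem 1.6]{DHPT}}]\label{thm:main}
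Every $s$-subgaussian distribution on $\R^d$ is $(8C_0s\sqrt m,m)$-certifiably bounded for every even $m$. In particular, it is $8\sqrt2\,s$-certifiably subgaussian.
\end{theorem}

In \cite{DHPT} the universal constants are left unspecified. We derive Theorem~\ref{thm:main} from the next statement, which we also prove from scratch. Throughout, $G\sim\mathcal N(0,\bI_d)$.

\begin{theorem}[Convex Comparison]\label{thm:convex}
Let $X$ be a centered random vector in $\R^d$ such that
\begin{equation}\label{eq:mgf}
\E e^{\ip{w,X}}\le e^{\|w\|_2^2/2}\qquad\text{for all }w\in\R^d .
\end{equation}
Then $\E f(X)\le\E f(2G)$ for every convex $f:\R^d\to\R$.
\end{theorem}

\paragraph{Discussion}
With an unspecified constant in place of $2$, Theorem~\ref{thm:convex} is due to van Handel \cite{vH}, building on Liu \cite{Liu}. Khribch and Ch\'erief-Abdellatif \cite{KC} obtained the constant $2\sqrt2$. Our contribution is the proof in Section~\ref{sec:comparison}, which applies Cauchy--Schwarz to a single positive semidefinite matrix. It needs no chaining, tensorization, mutual information, or Brenier maps. Its least elementary input is Pr\'ekopa's theorem, whose classical proof takes a few lines and is included below.

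All the algorithmic consequences in \cite[Section 5]{DHPT} use Theorem~\ref{thm:main} as a black box, so they can now be based on this argument.

\subsection{Overview of Techniques}

\paragraph{Duality and Convexity}
By SoS duality, it suffices to bound $\E f(X)$ for $f(x)=\pE\ip{x,v}^m$, where $\pE$ is a pseudoexpectation in $v$. This function is convex, and its Gaussian mean is known exactly. Thus Theorem~\ref{thm:convex} implies Theorem~\ref{thm:main}.

\paragraph{Balancing a Soft Maximum}
To prove Theorem~\ref{thm:convex}, take $X$ uniform on points $x_1,\dots,x_n$ and replace $f$ with the soft maximum of its tangent planes at these points. The task becomes to show that
\[
\frac1{2n}\sum_i\ip{t_i,x_i}\le F(b):=\E\log\sum_i e^{b_i+\ip{t_i,G}}
\qquad\text{whenever }\sum_ib_i=0 .
\]
At the worst $b$, the gradient of $F$ is the uniform distribution on the $n$ points. Let $\bA=n\nabla^2F(b)$. We measure the slopes $t_i$ in the quadratic form of $\bA$, and the points $x_i$ in the dual form. Gaussian integration by parts bounds the first quantity by $nF(b)$.

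\paragraph{Bounding the Dual Form}
Each partial derivative of $F$ is log-concave, so the Hessian at the single point $b$ bounds the gradient \emph{everywhere}. Together with \eqref{eq:mgf}, this limits the rate at which $F$ can grow along the trajectories of a linear system driven by the $x_i$. On the other hand, $F$ is at least as large as each coordinate of its argument. Comparing these two bounds along one explicit trajectory per coordinate shows that the dual form is at most $4nF(b)$.

\subsection{Related and Prior Work}\label{sec:related}

\paragraph{Certifiable Moments}
Certifiability was known for distributions satisfying a Poincar\'e inequality \cite{KS} before \cite{DHPT} settled the subgaussian case. Storozhenko \cite{Sto} uses Theorem~\ref{thm:main} as an ingredient in treating log-concave distributions. From \cite{DHPT} we retain duality and the plan of comparing with a Gaussian. We do not need their linearization by H\"older's inequality, their tail bound for suprema, or certificates for empirical Gaussian moments.

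\paragraph{Subgaussian Comparison}
Any proof of the convex comparison yields Theorem~\ref{thm:main}, up to constants, through the few lines of Section~\ref{sec:sos}. These proofs are therefore the right benchmark for ours. Table~\ref{tab:routes} lists their ingredients.

The closest is the Bayesian proof of \cite{KC}, which follows work of Zadik \cite{Zad} and also avoids chaining. It bounds subgaussian correlations from above, and Gaussian correlations from below, by the Bayes risk of a Gaussian channel integrated over all signal levels. The constants in that approach are refined in \cite{EOT}. A further route, through projection integrals and testing, is attributed in \cite{KC} to a note of Zhivotovskiy, which we have not seen.

\begin{table}[ht]
\centering\small
\caption{Routes to Theorem~\ref{thm:main} and what they rest on.}\label{tab:routes}
\medskip
\begin{tabular}{@{}lp{0.77\textwidth}@{}}
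\toprule
Route & Main ingredients\\
\midrule
\cite{DHPT} & Majorizing measures theorem with tail bounds; linearization of an empirical process\\[2pt]
\cite{ST} & Majorizing measures theorem; tensor powers\\[2pt]
\cite{Liu,vH} & Lifting to a stationary process; the chaining theorems of Dudley and Fernique\\[2pt]
\cite{KC} & Posterior-mean martingales across signal levels; variational formula, chain rule, data processing, and an I-MMSE inequality for mutual information; Brenier's theorem\\[2pt]
This paper & Pr\'ekopa's theorem; Gaussian integration by parts; a matrix exponential\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Origins of the Ingredients}
Prescribing the law of the maximizing index goes back to Fernique and is central to \cite{Liu,vH}. Our minimization over $b$ is the dual, entropically smoothed form of this idea. Integrating by parts against a soft maximum is standard; see \cite{Cha}. Pr\'ekopa-type inequalities were applied to choice probabilities by Caplin and Nalebuff \cite{CN} and to semi-discrete entropic transport by Delalande \cite{Del}. Hua, Song, and Tudose \cite{HST} construct couplings with log-concave conditional laws, taking the convex comparison as an input.

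Our estimate along trajectories was suggested by the analysis of mirror Langevin dynamics, as in Ahn and Chewi \cite{AC}. In the language of control theory, the matrix $\bW$ below is a controllability Gramian and $F$ is a storage function \cite{Wil}. To our knowledge, these ideas have not previously been combined to prove a subgaussian comparison.

\section{Preliminaries}

The three facts in this section are standard. We include their proofs for completeness.

\paragraph{Notation}
We write $e_j$ for the standard basis vectors of $\R^n$ and $\one$ for the all-ones vector. Matrices are in bold, and $\bA^\dagger$ is the pseudoinverse of $\bA$. Gaussian integration by parts is the identity $\E\operatorname{div}\phi(G)=\E\ip{G,\phi(G)}$, valid for bounded smooth $\phi:\R^d\to\R^d$ with bounded first derivatives.

\subsection{Subgaussian Distributions}

\begin{fact}\label{fact:mgf}
If $Y$ is $s$-subgaussian with mean $\mu$, then $X=(Y-\mu)/(4C_0s)$ satisfies \eqref{eq:mgf}.
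\end{fact}
\begin{proof}
Let $\xi=\ip{w,X}$ and let $\xi'$ be an independent copy. Definition~\ref{def:sg} and the triangle inequality give $\E(\xi-\xi')^{2k}\le(k\|w\|_2^2/2)^k$ for $k\ge1$. Since $\E e^{-\xi'}\ge1$ and $(2k)!\ge k^kk!$,
\[
\E e^{\xi}\le\E e^{\xi-\xi'}=\E\cosh(\xi-\xi')\le\sum_{k\ge0}\frac{(\|w\|_2^2/2)^k}{k!}=e^{\|w\|_2^2/2}.\qedhere
\]
\end{proof}

\subsection{Log-Concavity of Marginals}

\begin{fact}[Pr\'ekopa \cite{Pre}]\label{fact:prekopa}
If $h:\R^n\times\R^d\to(0,1]$ is log-concave, then so is $M(u)=\E h(u,G)$.
\end{fact}
\begin{proof}
We recall the classical argument; see \cite{Gar}. Integrating out one coordinate at a time, we may assume $d=1$. Let $k(u,g)$ be $h(u,g)$ times the Gaussian density at $g$. This function is positive and log-concave, hence continuous. Given $u_0,u_1$, let $q_a:(0,1)\to\R$ be the quantile function of the density $k(u_a,\cdot)/M(u_a)$, so that $k(u_a,q_a)\,q_a'=M(u_a)$ for $a=0,1$. For $\theta\in(0,1)$, put $u_\theta=(1-\theta)u_0+\theta u_1$ and $q_\theta=(1-\theta)q_0+\theta q_1$. By log-concavity of $k$ and the AM--GM inequality,
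\[
M(u_\theta)=\int_0^1k(u_\theta,q_\theta)\,q_\theta'
\ge\int_0^1\big(k(u_0,q_0)q_0'\big)^{1-\theta}\big(k(u_1,q_1)q_1'\big)^{\theta}
=M(u_0)^{1-\theta}M(u_1)^\theta.\qedhere
\]
\end{proof}

\subsection{Sum-of-Squares Duality}

Let $m$ be even. By a \emph{pseudoexpectation} we mean a linear functional $\pE$ on forms (homogeneous polynomials) of degree $m$ in $v$ such that $\pE[q^2]\ge0$ for every form $q$ of degree $m/2$. We need no normalization.

\begin{fact}\label{fact:duality}
If a form $p$ of degree $m$ has $\pE[p]\ge0$ for every pseudoexpectation, then $p$ is a sum of squares.
\end{fact}
\begin{proof}
By the separation theorem, it suffices to know that the convex cone of sums of squares is closed. Let $z(v)$ list a basis of the forms of degree $m/2$ that is orthonormal for the Gaussian measure. The cone consists of the forms $p=z^\top\mathbf Qz$ with $\mathbf Q\succeq0$, and $\tr\mathbf Q=\E p(G)$. Along a convergent sequence of such forms the matrices $\mathbf Q$ are therefore bounded, and any limit point represents the limiting form.
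\end{proof}

\section{Comparison Theorem: Subgaussian Points and Soft Maxima}\label{sec:comparison}

The following finite statement is the core of the paper.

\begin{theorem}[Comparison Theorem for Affine Functions]\label{thm:affine}
Let $x_1,\dots,x_n\in\R^d$ satisfy $\sum_ix_i=0$ and $\frac1n\sum_ie^{\ip{w,x_i}}\le e^{\|w\|_2^2/2}$ for all $w\in\R^d$. Then, for all affine functions $\ell_1,\dots,\ell_n:\R^d\to\R$,
\[
\frac1n\sum_{i=1}^n\ell_i(x_i)\le\E\log\sum_{i=1}^ne^{\ell_i(2G)} .
\]
\end{theorem}

\begin{proof}
Write $\ell_i(y)=b_i+\frac12\ip{t_i,y}$. Subtracting a common constant from the $\ell_i$, we may assume $b\perp\one$. Let $\bX,\bT\in\R^{n\times d}$ have rows $x_i$ and $t_i$, respectively, and define
\[
F(u)=\E\log\sum_ie^{u_i+\ip{t_i,G}},\qquad u\in\R^n .
\]
Our goal is to show that $\tr(\bT^\top\bX)\le2nF(b)$.

Let $\pi_i(z)=e^{z_i}/\sum_ke^{z_k}$, and let $\bJ=\diag(\pi)-\pi\pi^\top$ be the Jacobian of $\pi$. Both are bounded, so
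\[
\nabla F(u)=\E\,\pi(u+\bT G),\qquad\nabla^2F(u)=\E\,\bJ(u+\bT G).
\]
Thus $\nabla F(u)$ is a probability vector. Since $a^\top\bJ a$ is the variance of the entries of $a$ under the positive weights $\pi$, the Hessian is positive semidefinite with kernel $\R\one$.

Keeping only the $j$-th term of the sum shows that $F(u)\ge u_j$ for every $j$. Hence $F$ tends to infinity on the hyperplane $\one^\perp$ and attains its minimum there. It suffices to prove our goal when $b$ is this minimizer. Then $\nabla F(b)$ is parallel to $\one$, so $\nabla F(b)=\one/n$. Set $\bA=n\nabla^2F(b)$. We will show that
\begin{equation}\label{eq:two}
\tr(\bT^\top\bA\bT)\le nF(b)\qquad\text{and}\qquad\tr(\bX^\top\bA^\dagger\bX)\le4nF(b).
\end{equation}
The columns of $\bX$ lie in $\one^\perp$, the range of $\bA$. So \eqref{eq:two} and Cauchy--Schwarz give the goal:
\[
\tr(\bT^\top\bX)\le\tr(\bT^\top\bA\bT)^{1/2}\,\tr(\bX^\top\bA^\dagger\bX)^{1/2}\le2nF(b).
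\]

\medskip\noindent\textbf{Step 1: Integration by parts.}
Let $Z=b+\bT G$. Apply Gaussian integration by parts to $\phi(g)=\bT^\top\pi(b+\bT g)$, and note that $\E\ip{b,\pi(Z)}=\ip{b,\one/n}=0$. This gives the first half of \eqref{eq:two}:
\[
\tfrac1n\tr(\bT^\top\bA\bT)=\E\ip{\bT G,\pi(Z)}=\E\ip{Z,\pi(Z)}\le\E\max_iZ_i\le F(b).
\]

\medskip\noindent\textbf{Step 2: Log-concavity.}
The function $(u,g)\mapsto\log\pi_i(u+\bT g)$ is a linear function minus a convex one. By Fact~\ref{fact:prekopa}, $\log\partial_iF$ is concave, so it lies below its tangent plane at $b$. Its value at $b$ is $-\log n$, and its gradient there is the $i$-th row of $\bA$. Therefore
\[
\partial_iF(b+u)\le\tfrac1n\,e^{(\bA u)_i}\qquad\text{for all }u\in\R^n .
\]
Jensen's inequality for the probability vector $\nabla F(b+u)$ now gives, for all $u\in\R^n$ and $w\in\R^d$,
\begin{equation}\label{eq:rate}
\begin{aligned}
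\ip{\nabla F(b+u),\,\bX w-\bA u}
&\le\log\sum_i\partial_iF(b+u)\,e^{\ip{x_i,w}-(\bA u)_i}\\
&\le\log\Big(\frac1n\sum_ie^{\ip{x_i,w}}\Big)\le\frac12\|w\|_2^2 .
\end{aligned}
\end{equation}

\medskip\noindent\textbf{Step 3: Integration along a path.}
Since $\bA$ is positive definite on $\one^\perp$, the matrix $e^{-r\bA}\bX$ decays exponentially as $r\to\infty$. We may thus define
\[
\bW=\int_0^\infty e^{-r\bA}\bX\bX^\top e^{-r\bA}\,dr .
\]
We have $\bW\one=0$ and $\tr\bW=\frac12\tr(\bX^\top\bA^\dagger\bX)$. Integrating the derivative of the integrand shows that $\bA\bW+\bW\bA=\bX\bX^\top$. Fix $j$ and put
\[
u(r)=\bW e^{-r\bA}e_j,\qquad w(r)=\bX^\top e^{-r\bA}e_j .
\]
Then $-u'(r)=\bW\bA e^{-r\bA}e_j=\bX w(r)-\bA u(r)$. So \eqref{eq:rate} says that $-\frac{d}{dr}F(b+u(r))\le\frac12\|w(r)\|_2^2$. The path runs from $u(0)=\bW e_j$ to $u(\infty)=\bW\one/n=0$, and therefore
\[
b_j+\bW_{jj}\le F(b+\bW e_j)\le F(b)+\frac12\int_0^\infty\|w(r)\|_2^2\,dr=F(b)+\frac12\bW_{jj}.
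\]
Summing over $j$ and using $\sum_jb_j=0$ gives $\tr\bW\le2nF(b)$, which is the second half of \eqref{eq:two}.
\end{proof}

\section{Certifiable Subgaussianity and Convexity}

It remains to pass from affine functions to convex functions (Section~\ref{sec:convex}) and then to apply duality (Section~\ref{sec:sos}).

\subsection{Affine Functions to Convex Functions: Proof of Theorem~\ref{thm:convex}}\label{sec:convex}

\begin{proof}
Both $X$ and $G$ are centered, so we may subtract an affine minorant from $f$ and assume $f\ge0$. Realize $X$ as a Borel function on $[0,1]$ with Lebesgue measure, and let $x_i$ be its average over the $i$-th of $n$ equal subintervals. By Jensen's inequality, $x_1,\dots,x_n$ satisfy the hypotheses of Theorem~\ref{thm:affine}. Choosing affine functions $\ell_i\le f$ with $\ell_i(x_i)=f(x_i)$, we get
\[
\frac1n\sum_if(x_i)\le\E f(2G)+\log n .
\]
Apply this to $\lambda f$, divide by $\lambda$, and let $\lambda\to\infty$. This removes the term $\log n$. Hence $\E f(X_n)\le\E f(2G)$, where $X_n$ is the step function with values $x_i$. By Lebesgue's differentiation theorem, $X_n\to X$ almost everywhere. Since $f$ is continuous and nonnegative, Fatou's lemma gives $\E f(X)\le\E f(2G)$.
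\end{proof}

\subsection{Convex Functions to Sums of Squares: Proof of Theorem~\ref{thm:main}}\label{sec:sos}

\begin{proof}
Let $X$ be centered and satisfy \eqref{eq:mgf}, and let $m\ge2$ be even. Fix a pseudoexpectation $\pE$ in the variables $v$. The polynomial $f(x)=\pE[\ip{x,v}^m]$ is convex, because for all $x,y\in\R^d$,
\[
y^\top\nabla^2f(x)\,y=m(m-1)\,\pE\Big[\big(\ip{x,v}^{m/2-1}\ip{y,v}\big)^2\Big]\ge0 .
\]
Linearity, Theorem~\ref{thm:convex}, and the polynomial identity $\E\ip{G,v}^m=(m-1)!!\,\|v\|_2^m$ give
\[
\pE\big[\E\ip{X,v}^m\big]=\E f(X)\le\E f(2G)=2^m(m-1)!!\;\pE\big[\|v\|_2^m\big]\le(2\sqrt m)^m\,\pE\big[\|v\|_2^m\big].
\]
The last step uses $(m-1)!!\le m^{m/2}$ and the fact that $\|v\|_2^m$ is a sum of squares. By Fact~\ref{fact:duality}, the form $(2\sqrt m)^m\|v\|_2^m-\E\ip{X,v}^m$ is a sum of squares.

Now let $Y$ be $s$-subgaussian with mean $\mu$. By Fact~\ref{fact:mgf}, we may take $X=(Y-\mu)/(4C_0s)$. Multiplying by $(4C_0s)^m$ shows that
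\[
(8C_0s\sqrt m)^m\|v\|_2^m-\E\ip{Y-\mu,v}^m
\]
is a sum of squares, which is the first claim. In degree $2m$ the bound is $8C_0s\sqrt{2m}=C_0(8\sqrt2\,s)\sqrt m$, which gives the second.
\end{proof}

\section{Conclusions and Open Problems}

We have derived the certifiability of subgaussian moments, in every degree and dimension, from two estimates on one Hessian. The argument leaves two questions unanswered.

\paragraph{The Best Constant?}
The smallest dimension-free constant in Theorem~\ref{thm:convex} is at least $1.328$ by \cite{KC}, and at most $2$ by our proof. What is its value? Does a smaller constant suffice for the functions $\pE[\ip{x,v}^m]$?

\paragraph{Heavier Tails?}
The authors of \cite{DHPT} ask whether subexponential distributions have certifiable moments. Our core argument uses the tail assumption only in the last inequality of \eqref{eq:rate}. However, it does so at vectors $w(r)$ that may have large norm, where a subexponential distribution need not have a finite moment generating function. A different choice of paths would be needed.

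\begin{thebibliography}{DHPT25}
\small

\bibitem[AC21]{AC} K. Ahn and S. Chewi. Efficient constrained sampling via the mirror-Langevin algorithm. \emph{NeurIPS}, 2021.

\bibitem[Cha05]{Cha} S. Chatterjee. An error bound in the Sudakov--Fernique inequality. arXiv:math/0510424, 2005.

\bibitem[CN91]{CN} A. Caplin and B. Nalebuff. Aggregation and imperfect competition: On the existence of equilibrium. \emph{Econometrica} 59, 1991.

\bibitem[Del21]{Del} A. Delalande. Nearly tight convergence bounds for semi-discrete entropic optimal transport. arXiv:2110.12678, 2021.

\bibitem[DHPT25]{DHPT} I. Diakonikolas, S. B. Hopkins, A. Pensia, and S. Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. \emph{STOC}, 2025. Numbering refers to the arXiv version of October 2024.

\bibitem[Gar02]{Gar} R. J. Gardner. The Brunn--Minkowski inequality. \emph{Bull. Amer. Math. Soc.} 39, 2002.

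\bibitem[HL18]{HL} S. B. Hopkins and J. Li. Mixture models, robustness, and sum of squares proofs. \emph{STOC}, 2018.

\bibitem[HST26]{HST} D. M. Hua, A. Song, and S. Tudose. On Talagrand's convexity conjecture. arXiv:2605.10908, 2026.

\bibitem[Int27]{EOT} \emph{Integrated minimum mean-square error and entropic optimal transport}. Preprint, arXiv:2612.49174.

\bibitem[KC26]{KC} E. M. Khribch and B.-E. Ch\'erief-Abdellatif. Information, estimation and the sub-Gaussian comparison theorem. arXiv:2612.31552, 2026.

\bibitem[KS17]{KS} P. K. Kothari and J. Steinhardt. Better agnostic clustering via relaxed tensor norms. arXiv:1711.07465, 2017.

\bibitem[KSS18]{KSS} P. K. Kothari, J. Steinhardt, and D. Steurer. Robust moment estimation and improved clustering via sum of squares. \emph{STOC}, 2018.

\bibitem[Liu25]{Liu} J. Liu. Simple and sharp generalization bounds via lifting. arXiv:2508.18682, 2025.

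\bibitem[Pr\'e73]{Pre} A. Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 1973.

\bibitem[ST26]{ST} A. Song and M. Talagrand. A very short proof of the subgaussian convex-order comparison theorem. arXiv:2610.07876, 2026.

\bibitem[Sto26]{Sto} A. Storozhenko. On the SoS certifiability of log-concave distributions. arXiv:2609.30105, 2026.

\bibitem[Tal87]{Tal} M. Talagrand. Regularity of Gaussian processes. \emph{Acta Math.} 159, 1987.

\bibitem[vH25]{vH} R. van Handel. On the subgaussian comparison theorem. arXiv:2512.18588, 2025.

\bibitem[Wil72]{Wil} J. C. Willems. Dissipative dynamical systems, Part I: General theory. \emph{Arch. Rational Mech. Anal.} 45, 1972.

\bibitem[Zad26]{Zad} I. Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321, 2026.

\end{thebibliography}

\end{document}
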